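# Sharp observation times for learning singular interaction kernels from a single particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one particle of a mean-field system must be observed before its trajectory reveals a singular interaction. The system consists of $N$ Brownian particles in equilibrium on the torus $\mathbb T^d$, $d\ge2$, without confinement. The potential is positive definite and has a repulsive singularity $\beta|x|^{-s}$, with $0<s<d$ and arbitrary $\beta>0$. For large $N$ and $T\ge1$, we prove that the relative entropy of the trajectory on $[0,T]$ with respect to its mean-field limit has exact order $Th_N$. Here $h_N$ equals $N^{-2}$, $N^{-2}\log N$ or $N^{2-2(d-1)/s}$ according as $s$ is below, at or above $(d-1)/2$. The interaction is undetectable if $Th_N\to0$ and detectable if $Th_N\to\infty$, so the threshold for the three-dimensional Coulomb gas is $N^2/\log N$. The trajectory converges to its mean-field limit in total variation on every bounded interval if and only if $s<d-1$. For $s>(d-1)/2$ we construct estimators of the exponent, the interaction radius and the number of particles that are consistent down to the threshold. For $s>d-1$, they need only a time window of vanishing length.

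## 1 Introduction

Interacting diffusions model plasmas, colloids and collective motion, and their interaction kernel often has to be inferred from data. Much of the theory assumes that all the particles, or their density, are observed [DH22, NPR25]. Drift parameters of systems with singular repulsion are estimated in [AMS26]. Pavliotis and Zanoni [PZ22, PZ24, PZ25] showed that a single trajectory can suffice. They replace the observed particle by its stationary mean-field limit, and in [PZ25] they recover the kernel from the moments of the invariant measure. That paper also shows that the stationary equation cannot separate confinement from interaction, and it leaves open the cases of less regular kernels and higher dimensions.

The aim of the present work is to find out what one trajectory contains when the kernel is of Coulomb or Riesz type. We choose the setting in which the mean-field limit carries no information at all, namely
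$$
\mathrm dX^{(i)}_t=-\frac1N\sum_{j\ne i}\nabla W(X^{(i)}_t-X^{(j)}_t)\,\mathrm dt+\sqrt2\,\mathrm dB^{(i)}_t,\qquad i=1,\dots,N, \tag{1.1}
$$
on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with independent standard Brownian motions $B^{(i)}$.

**Assumption 1.1.** We have $d\ge2$, $0<s<d$ and $\beta>0$. The potential $W$ is even and smooth away from the origin, $W-\beta|x|^{-s}$ is smooth near the origin, and $\widehat W(k)\ge0$ for $k\ne0$. The initial law is the Gibbs measure, proportional to $\exp(-N^{-1}\sum_{i<j}W(x_i-x_j))$.

**Remark 1.2.** The periodic Riesz potentials satisfy this assumption at every temperature, and $s=d-2$ is the Coulomb case. The process is reversible and has no collisions [MZ85]. A general diffusion coefficient can be read from the quadratic variation and removed by a time change.

We observe $Y_t=X^{(1)}_t$ for $t\in[0,T]$ and denote its law by $P_{N,T}$. The invariant measure of the mean-field dynamics is uniform for every $W$. The McKean process is therefore the stationary Brownian motion with generator $\Delta$, whose law we denote by $Q_T$. Set
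$$
a=\Big(\frac\beta N\Big)^{1/s},\qquad
h_N=\begin{cases}N^{-2},& s<(d-1)/2,\\ N^{-2}\log N,& s=(d-1)/2,\\ N^{2-2(d-1)/s},& s>(d-1)/2.\end{cases} \tag{1.2}
$$
The *interaction radius* $a$ is the distance at which the energy of a pair has order one.

For bounded or Lipschitz forces, Lacker [Lac23] proved that the relative entropy of one trajectory is $O(N^{-2})$ on a fixed time interval, and [LL23] gives bounds for time marginals that are uniform in time. His method has been adapted to a planar Coulomb model with memory [Mem26]. For Riesz potentials, Cattiaux [Cat24] proves weak convergence of trajectories when $s\le d-2$. Quantitative mean-field and equilibrium estimates are given in [Ser20, DGR26, DJ26], and uniform Poincaré inequalities for $s\le1$, under a condition on the charge, in [GLNW26]. To our knowledge, the order of the path entropy of one particle of (1.1) was not known for any $0<s<d$. The idea of counting a collective from the motion of one unit appears, for the Vicsek model, in [DP22].

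Our contributions, all under Assumption 1.1, are the following.

- We prove that $H(P_{N,T}|Q_T)\asymp Th_N$ for large $N$ and all $T\ge1$. The total variation distance tends to $0$ if $Th_N\to0$ and to $1$ if $Th_N\to\infty$ (Theorems 3.6 and 4.5). For Coulomb gases the threshold is $N^2/\log N$ if $d=3$ and $N^{2/(d-2)}$ if $d\ge4$.
- We deduce that $\|P_{N,T}-Q_T\|_{\rm TV}\to0$ for every fixed $T$ exactly when $s<d-1$, that is, when the force is integrable.
- For $s>(d-1)/2$ we estimate $s$, $a$ and $N$ consistently whenever $Th_N\to\infty$, given a suitable sampling step. The step can be chosen from the data if $Th_N\gg\log^2N$ (Theorem 4.6).
- We bound path entropies through a static inequality for two copies of the unobserved particles (Lemma 3.1). The argument needs no mixing estimate for (1.1).

**Outline.** Section 2 collects equilibrium estimates, and Section 3 proves the upper bound on the entropy. In Section 4 we construct the tests and estimators, and in Section 5 we discuss the limitations of the results.

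## 2 Estimates with respect to the invariant measure

From now on Assumption 1.1 holds and $N$ is sufficiently large. Constants in $\lesssim$ depend only on $d$ and $W$ unless stated otherwise. Adding a constant, we take $W\ge0$. Put
$$
w=W/N,\qquad f=\nabla w,\qquad w_0=(a/|x|)^s,\qquad f_0=\nabla w_0 .
$$
Near the origin, $w-w_0$ and its derivatives are $O(1/N)$. We write $B_r$ for the ball of radius $r$ about the origin, and
$$
\lambda_r=Nr^d,\qquad \omega_r=r^{-s}/N,\qquad b_r=\lambda_r\omega_r^2/r,\qquad \lambda=\lambda_a\asymp N^{1-d/s}.
$$
Sums over $r$ run over dyadic numbers $r\le1$. Then
$$
h_N\asymp\sum_{r\ge a}b_r^2,\qquad \frac1N+\frac\lambda a\lesssim\sqrt{h_N}. \tag{2.1}
$$

For a configuration $z=(z_1,\dots,z_m)$ with $0\le N-m\le10$, let $S(\varphi)=\sum_j\varphi(z_j)$, and define the probability measures
$$
\pi_m\propto\exp\Big(-\sum_{i<j}w(z_i-z_j)\Big)\mathrm dz,\qquad \mu_m\propto e^{-S(w)}\pi_m .
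$$
Under $\pi_m$ the point $z_m$ is uniform, and given $z_m=x$ the vector $(z_j-x)_{j<m}$ has law $\mu_{m-1}$. With $n=N-1$, the relative positions $Z_t=(X^{(j+1)}_t-Y_t)_{j\le n}$ therefore have law $\mu=\mu_n$, and
$$
\mathrm dY_t=F(Z_t)\,\mathrm dt+\sqrt2\,\mathrm dB^{(1)}_t,\qquad F=S(f).
$$
We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

By Jensen's inequality, adding a particle multiplies a partition function by a factor in $[e^{-\|W\|_{L^1}},1]$. Hence, for $k\le4$,
$$
\mu_m\lesssim\pi_m,\qquad \mu_m\lesssim\prod_{j\le k}e^{-w(z_j)}\mathrm dz_j\otimes\mu_{m-k}. \tag{2.2}
$$
In particular, under $\mu_m$ the number $\mathcal N$ of points in any ball of radius $O(r)$ satisfies
$$
\|\mathcal N\|_p\lesssim\lambda_r+\lambda_r^{1/p}\quad(p=2,4),\qquad \|\mathcal N(\mathcal N-1)\|_2\lesssim\lambda_r+\lambda_r^2. \tag{2.3}
$$

We first prove an Efron–Stein inequality. The reduction to two particles is of the kind used in [Cap08], and positive definiteness plays a similar role in [KKO13]. Let $\mathbb E_i$ denote conditional expectation given all coordinates except $z_i$.

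**Lemma 2.1.** *Every symmetric $G\in L^2(\pi_m)$ satisfies $\operatorname{Var}G\le2\sum_i\mathbb E(G-\mathbb E_iG)^2$.*

*Proof.* Fix all coordinates but two. The law of these two is proportional to $e^{-w(x-x')}\nu(x)\nu(x')$, where $\nu\le e^{\|W\|_{L^1}}$ is a probability density. The normalization is $1+O(1/N)$, and each marginal is $\nu(1+O(1/N))$. If $\int\varphi\nu=0$, positive definiteness of $w$ and Young's inequality give
$$
\mathbb E[\varphi(x)\varphi(x')]\le2\iint|\varphi\nu|(x)\,|\varphi\nu|(x')\,(e^{-w}-1+w)(x-x')\le\epsilon_N\mathbb E[\varphi(x)^2].
$$
Here $\epsilon_N=C\|e^{-w}-1+w\|_{L^1}$, which is $o(1/N)$ by dominated convergence. The self-adjoint operator $\varphi\mapsto\mathbb E[\varphi(x')|x]$ fixes constants. By the min–max principle, the same bound therefore holds whenever $\mathbb E\varphi(x)=0$.

For a centred symmetric $G(x,x')$ and $\varphi=\mathbb E[G|x]$, this gives
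$$
2\mathbb E\varphi^2=\mathbb E[G(\varphi(x)+\varphi(x'))]\le\big(2(1+\epsilon_N)\,\mathbb EG^2\,\mathbb E\varphi^2\big)^{1/2},
$$
so $2\mathbb E\varphi^2\le(1+\epsilon_N)\mathbb EG^2$. With $\mathcal L_i=1-\mathbb E_i$, the spectrum of $\mathcal L_i+\mathcal L_j$ on functions symmetric in $z_i,z_j$ thus lies in $\{0\}\cup[1-\epsilon_N,2]$. For $\mathcal L=\sum_i\mathcal L_i$ we obtain, on symmetric functions,
$$
\mathcal L^2=\sum_{i<j}(\mathcal L_i+\mathcal L_j)^2-(m-2)\mathcal L\ge(1-m\epsilon_N)\mathcal L\ge\tfrac12\mathcal L .
$$
The kernel of $\mathcal L$ consists of the constants, which proves the claim. ∎

Set $[\varphi]_p=(N\int|\varphi|^pe^{-w})^{1/p}$, and let $\|\cdot\|_{p,x}$ be the $L^p$ norm under $\pi_m(\,\cdot\,|z_m=x)$.

**Lemma 2.2.** *Let $p\in\{2,4\}$. If $G\in L^p(\pi_m)$ is symmetric and $G-D$ does not depend on $z_m$, then*
$$
\|G-\mathbb EG\|_{L^p(\pi_m)}\lesssim\Big(N\!\int\|D\|_{p,x}^2\,\mathrm dx\Big)^{1/2}+\Big(N\!\int\|D\|_{p,x}^p\,\mathrm dx\Big)^{1/p}. \tag{2.4}
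$$
*Moreover, $\|S(\varphi)\|_2^2\lesssim N\int|\varphi|^2$ if $\int\varphi=0$, and for general $\varphi$*
$$
\Big\|S(\varphi)-N\int_{|x|>a}\varphi\Big\|_{L^p(\mu_m)}\lesssim[\varphi]_2+[\varphi]_p. \tag{2.5}
$$

*Proof.* For $p=2$, (2.4) follows from Lemma 2.1. For $p=4$, assume $\mathbb EG=0$, put $G'=G-D$, and call $\alpha_1,\alpha_2$ the two terms on the right of (2.4). The conditional density of $z_m$ given the other points is bounded, so $\|G'\|_{4,x}\lesssim\|G\|_{L^4}+\alpha_2$. Lemma 2.1 applied to $G^2$ gives
$$
\|G\|_{L^4}^4\lesssim\alpha_1^4+N\,\mathbb E(2G'D+D^2)^2\lesssim\alpha_1^4+(\|G\|_{L^4}+\alpha_2)^2\alpha_1^2+\alpha_2^4,
$$
which implies (2.4).

Taking $D=\varphi(z_m)$ and using $\mu_m\lesssim\pi_m$ proves the second claim. It also proves (2.5) for $\varphi$ supported in $\{|x|>a\}$, where $w\lesssim1$. For $\varphi$ supported in $B_a$, expand $S(|\varphi|)^p$ and use (2.2), Hölder's inequality and $\lambda\le1$. ∎

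The centring in (2.5) vanishes for odd $\varphi$. In particular,
$$
\|S(f)\|_{L^2(\mu_m)}^2\lesssim[f]_2^2\lesssim\sum_{r\ge a}b_r/r\lesssim\sqrt{h_N}/a\lesssim a^{-2}. \tag{2.6}
$$

### 2.1 Decomposition of the force

For a smooth vector field $v$ on $\mathbb T^d$, define
$$
U(v)=\sum_{i<j}(v(z_i)-v(z_j))\cdot f(z_i-z_j),\qquad \delta(v)=-S(\operatorname{div}v)+S(v\cdot f)+U(v).
$$
Integration by parts gives
$$
\int\delta(v)\,G\,\mathrm d\mu=\int\sum_jv(z_j)\cdot\nabla_jG\,\mathrm d\mu. \tag{2.7}
$$
The term $U(v)$ is the commutator familiar from the modulated energy method [Ser20].

Fix a smooth radial nonincreasing function $\eta$, equal to $1$ on $B_1$ and to $0$ outside $B_2$. For dyadic $r$, put $\chi_r=\eta(\cdot/r)^2$ if $r\le1/8$ and $\chi_r=1$ otherwise, and set
$$
\zeta_r=\chi_r-\chi_{r/2},\qquad\tilde\zeta_r=\zeta_r+\zeta_{2r}+\zeta_{4r}.
$$
For $r\ge a$, we say that $v$ has *scale* $r$ if $|v|/r+|\nabla v|\le\tilde\zeta_r$. Such a field is supported in $B_{cr}$ with $c=8\sqrt d$.

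**Lemma 2.3.** *(i) Every smooth $v$ satisfies*
$$
\|U(v)+S(W*\operatorname{div}v)\|_2^2\lesssim\mathcal Q(v):=\iint\frac{|v(x)-v(x-z)|^2}{|z|^{s+2}(a+|z|)^s}\,\mathrm dx\,\mathrm dz .
$$
*(ii) If $v$ has scale $r$ and $\varepsilon_r=\lambda_r\omega_r+r/N$, then $\|U(v)\|_2^2\lesssim\lambda_r\varepsilon_r$ and $\|U(v)\|_4^2\lesssim\lambda_r+r/N$.*

*Proof.* By (2.2) we may work under $\pi_n$, where $U(v)$ and $S(W*\operatorname{div}v)$ are centred. Let $k_x(z)=(v(x)-v(x-z))\cdot f(z)$. Given $z_n=x$, the sum $D$ of the terms of $U(v)$ that involve $z_n$ is distributed as $S(k_x)$ under $\mu_{n-1}$. Integration by parts gives $N\int k_x=-W*\operatorname{div}v(x)$.

By (2.4) and (2.5), the left side of (i) is at most a constant times
$$
N\int[k_x]_2^2\,\mathrm dx+N\int\Big(N\int_{B_a}|k_x|\Big)^2\mathrm dx .
$$
The first term is $O(\mathcal Q(v))$ because $|z|^{-s}e^{-w}\lesssim(a+|z|)^{-s}$. The second is $O(a^{d-s}\mathcal Q(v))$ by the Cauchy–Schwarz inequality.

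For (ii), let $t(x)=r|x|^{-s-1}/N$ and $J=N\int_{|x|>r}t^2$. Then $J\lesssim r/N+r^{d-s}\omega_r$. Since $\lambda_r\omega_r=r^{d-s}$, this gives $(1+\lambda_r)J\lesssim\varepsilon_r\lesssim1$.

Suppose $|x|\le2cr$. The bound $|k_x(z)|\lesssim\min(|z|,r)|z|^{-s-1}/N$ yields $[k_x]_p^p\lesssim r^{d-s}+J$ for $p=2,4$. Also $|N\int_{|z|>a}k_x|\lesssim r^{d-s}$, because $k_x$ is odd on $\{|z|>3cr\}$. Thus $\|D\|_{p,x}^p\lesssim\varepsilon_r$. If instead $|x|>2cr$, then (2.3) gives $\|D\|_{p,x}\lesssim t(x)(\lambda_r+\lambda_r^{1/p})$. Therefore
$$
N\!\int\|D\|_{p,x}^p\lesssim\lambda_r\varepsilon_r+(\lambda_r^p+\lambda_r)\omega_r^{p-2}J\lesssim\lambda_r\varepsilon_r,\qquad
N\!\int\|D\|_{4,x}^2\lesssim\lambda_r+(1+\lambda_r)^2J\lesssim\lambda_r+\frac rN,
$$
and (2.4) concludes the proof. ∎

Define the screened potential $u$ by $\hat u=\widehat W/(1+\widehat W)$, so that $u+W*u=W$. Assumption 1.1 implies $\hat u(k)\sim\widehat W(k)\asymp|k|^{s-d}$ as $|k|\to\infty$.

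We need one convolution estimate. Let $\bar q$ be either $|x|^{-s}$ or $|x|^{-s}(a+|x|)^{-s}$. If $|q|+|x||\nabla q|\le\bar q$, then
$$
|\nabla(W*q)(x)|\lesssim\int\bar q(z)(|x|+|z|)^{-s-1}\mathrm dz. \tag{2.8}
$$
To see this, split $q$ with a smooth cutoff to the ball of radius $|x|/2$ about $x$. Put the derivative on $q$ in the inner part and on $W$ in the outer part.

By (2.8), convolution with $W$ preserves the bound $|q|+|x||\nabla q|\lesssim|x|^{-s}$. In the identity $u=\sum_{i\le m}(-1)^{i-1}W^{*i}+(-1)^mW^{*m}*u$, the last term is as smooth as we wish for large $m$. Hence $u$ is smooth away from the origin, and $|u|+|x||\nabla u|\lesssim|x|^{-s}$.

We can now write the force as a divergence, plus terms supported near the observed particle and a small remainder.

**Proposition 2.4.** *Let $\ell\in[2a,Ma]$ be dyadic. Put $g=(1-\chi_\ell)(e^{u/N}-1)$ and $A=(\delta(-g\mathbf e_i))_{i\le d}$, where $\mathbf e_i$ are the coordinate vectors. Then $|g|+|x||\nabla g|\lesssim|x|^{-s}/N$ uniformly in $M$, and*
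$$
F=A+S(\chi_\ell f)+S\big((e^{u/N}-1)\nabla\chi_\ell\big)+R,\qquad\|R\|_2\le C_M\sqrt{h_N}. \tag{2.9}
$$

*Proof.* The bound on $g$ follows from the bound on $u$. Since $g=0$ on $B_a$, for $|x|\le|x-z|$ we have
$$
|g(x)-g(x-z)|\lesssim\frac{|z|}{N(a+|x|)^s(a+|x|+|z|)} .
$$
A dyadic decomposition in $x$ and $z$, followed by Schur's test, gives
$$
\mathcal Q(g\mathbf e_i)\lesssim\sum_{r,r'\ge a}b_rb_{r'}\frac{\min(r,r')}{\max(r,r')}\lesssim h_N .
$$
By Lemma 2.3(i), $F-A$ equals $S(f-\nabla g+gf-W*\nabla g)$ up to an error $O(\sqrt{h_N})$ in $L^2$. With $\tilde f=\nabla(W*u)/N=f-\nabla u/N$, direct differentiation gives
$$
f-\nabla g+gf-W*\nabla g=\chi_\ell f+(e^{u/N}-1)\nabla\chi_\ell+\varphi,\qquad\varphi=(g+1-\chi_\ell)\tilde f-W*\nabla g .
$$

It remains to bound $S(\varphi)$. Let
$$
\bar b=\frac1N\int|z|^{-s}(a+|z|)^{-s-1}\mathrm dz\asymp\sum_{r\ge a}b_r\lesssim\sqrt{h_N\log N}.
$$
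Then $|W*\nabla g|\lesssim\bar b$ everywhere, and (2.8) gives $|\tilde f|\lesssim\bar b$ outside $B_a$. Outside $B_{2\ell}$ we have $\varphi=g\tilde f-\nabla(W*q)$ with $q=g-u/N$. On the whole torus,
$$
|q|+|x||\nabla q|\le C_MN^{-2}|x|^{-s}(a+|x|)^{-s}. \tag{2.10}
$$
Using (2.8) again, we obtain $|\varphi|\le C_M\bar b\,N^{-1}(a+|x|)^{-s}$ everywhere. Since $\varphi$ is odd, (2.5) yields
$$
\|S(\varphi)\|_2^2\le C_M\bar b^2(\lambda+N^{-1}\log N)\le C_Mh_N .\qquad∎
$$

## 3 The information in a single trajectory

Conditionally on $(Y_t)_{t\le T}$, let $Z$ and $Z'$ be independent copies of the relative positions. Define
$$
\gamma=\frac1T\int_0^T\operatorname{Law}(Z_t,Z'_t)\,\mathrm dt,\qquad\langle G,G'\rangle_*=\int G(z)\cdot G'(z')\,\mathrm d\gamma .
$$
The measure $\gamma$ has both marginals equal to $\mu$, and it is invariant under permutations within each copy. Since
$$
\|G\|_*^2=\frac1T\int_0^T\mathbb E\big|\mathbb E[G(Z_t)\,|\,Y]\big|^2\mathrm dt,
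$$
the form is positive semidefinite, $\|G\|_*\le\|G\|_2$, and $|G|\le G'$ implies $\|G\|_*\le\|G'\|_*$.

The next lemma is an entropic version of the second moment method.

**Lemma 3.1.** *We have $\gamma=\phi^2\,\mu\otimes\mu$ for some $\phi\ge0$, and*
$$
H(P_{N,T}|Q_T)\le T\Big(\tfrac12\|F\|_*^2-\mathcal E\Big),\qquad
\mathcal E=\int\big(|\nabla_z\phi|^2+|\nabla_{z'}\phi|^2+|\nabla_0\phi|^2\big)\mathrm d\mu\,\mathrm d\mu<\infty,
$$
*where $\nabla_0=\sum_j(\nabla_{z_j}+\nabla_{z'_j})$.*

*Proof.* Let $\Omega^2$ be a probability density on a torus, with $\Omega\ge0$ smooth and with a zero set that is polar for Brownian motion. The stationary diffusion with generator $\Delta+2\nabla\log\Omega\cdot\nabla$ does not hit this set [MZ85]. By Girsanov's theorem and Itô's formula, its density with respect to stationary Brownian motion is
$$
\Omega(X_0)\,\Omega(X_T)\exp\Big(-\int_0^T\frac{\Delta\Omega}{\Omega}(X_t)\,\mathrm dt\Big).
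$$
Take first $\Omega(y,x)^2$ to be the Gibbs density, where $x$ lists the unobserved particles. Call $\mathsf D(Y,X)$ the resulting path density, and $\mathsf L(Y)$ the density of $P_{N,T}$. The law $\bar P$ of $Y$ together with the two copies has density $\mathsf D(Y,X)\mathsf D(Y,X')/\mathsf L(Y)$.

Take next $\Omega_2=\Omega(y,x)\Omega(y,x')$, which is normalized because $Y_0$ is uniform, and call $P_2$ the resulting law. Since $\nabla_y\log\Omega=F/2$,
$$
\frac{\Delta\Omega_2}{\Omega_2}=\frac{\Delta\Omega}{\Omega}(y,x)+\frac{\Delta\Omega}{\Omega}(y,x')+\frac12F(z)\cdot F(z').
$$
Thus $\log(\mathrm d\bar P/\mathrm dP_2)=\frac12\int_0^TF(Z_t)\cdot F(Z_t')\,\mathrm dt-\log\mathsf L$. Taking expectations under $\bar P$ gives
$$
H(\bar P|P_2)+H(P_{N,T}|Q_T)=\tfrac T2\|F\|_*^2 .
$$

It remains to show that $H(\bar P|P_2)\ge T\mathcal E$, which is the Donsker–Varadhan bound [DV75]. For bounded $G$, the entropy inequality and the Feynman–Kac formula give
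$$
\frac1T\,\bar{\mathbb E}\int_0^TG\,\mathrm dt-\sup_{\int\varphi^2\Omega_2^2=1}\int(G\varphi^2-|\nabla\varphi|^2)\,\Omega_2^2\le\frac1TH(\bar P|P_2).
$$
The functional $\rho\mapsto\int|\nabla\sqrt\rho|^2\Omega_2^2$ is convex and lower semicontinuous. By duality, the supremum of the left side over $G$ is its value at the time-averaged density. That density is translation invariant, and in relative coordinates the value is $\mathcal E$. ∎

Since the marginals of $\gamma$ are $\mu$ and $\nabla\log\mu\in L^2(\mu)$, the square root of the Lebesgue density of $\gamma$ belongs to $H^1$. This justifies the integrations by parts below.

We shall prove that $\|F\|_*\le1.4\sqrt{\mathcal E}+C\sqrt{h_N}$. The numerical constant matters, because it has to be smaller than $\sqrt2$.

### 3.1 Analysis away from the observed particle

Define
$$
\mathcal E_r=\int\sum_j\tilde\zeta_r(z_j)|\nabla_{z_j}\phi|^2\,\mathrm d\mu\,\mathrm d\mu,\qquad\bar{\mathcal E}_r=\sum_{r'\ge r}\frac r{r'}\mathcal E_{r'},\qquad m_r=\|S(\tilde\zeta_r)\|_*+\lambda_r+\frac rN .
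$$
Then $\sum_r\mathcal E_r\le3\mathcal E$ and $\sum_r\bar{\mathcal E}_r\le6\mathcal E$.

**Lemma 3.2.** *If $v$ and $v'$ have scales $r$ and $r'$, then $|\langle\delta(v),\delta(v')\rangle_*|\lesssim r\sqrt{\mathcal E_rm_rm_{r'}}$.*

*Proof.* Applying (2.7) in the variable $z$, and then the Cauchy–Schwarz inequality, gives
$$
|\langle\delta(v),G\rangle_*|\le2r\sqrt{\mathcal E_r}\,\langle S(\tilde\zeta_r),G^2\rangle_*^{1/2}\le2r\sqrt{\mathcal E_rm_r\|G^2\|_*}.
$$
It therefore suffices to prove $\|\delta(v)^2\|_*\lesssim m_r$ for every field of scale $r$. Lemma 2.3(ii) handles $U(v)^2$.

If $\lambda_r\le1$, then $|\delta(v)-U(v)|^2\lesssim S(\tilde\zeta_r)^2\le S(\tilde\zeta_r)+\mathcal N(\mathcal N-1)$, where $\mathcal N$ counts the points in $B_{cr}$, and (2.3) applies. If $\lambda_r>1$, then $\|S(\operatorname{div}v)\|_4^2\lesssim\lambda_r$ by (2.5), and $\|S(v\cdot f)\|_4\lesssim\omega_r\lambda_r\le1$ by (2.3). ∎

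The next estimate is a many-particle Hardy inequality.

**Lemma 3.3.** *There is $M_0$ such that $m_r\lesssim\lambda_r+r/N+r\,\bar{\mathcal E}_r^{1/2}$ for all dyadic $r\ge M_0a$.*

*Proof.* Put
$$
y_r=1\vee\max_{r'\ge r}\frac{\|S(\zeta_{r'})\|_*}{\lambda_{r'}},\qquad t_r=\frac r{\lambda_r}\Big(\sqrt{\mathcal E_r}+\frac1N\Big),
$$
so that $m_r\lesssim\lambda_r(y_r+t_r)$. If $\lambda_r\ge1$, then $y_r\lesssim1$ by (2.3).

If $\lambda_r<1$, let $v$ be the compactly supported radial field with $\operatorname{div}v=\zeta_r-2^{-d}\zeta_{2r}$. It is a constant multiple of a field of scale $r$. Indeed, $\zeta_r$ increases for $r/2\le|x|\le r$, we have $\zeta_r+\zeta_{2r}=1$ for $r\le|x|\le2r$, and $\zeta_{2r}$ decreases for $|x|\ge2r$. The definition of $\delta(v)$, Lemma 3.2 and Lemma 2.3(ii) give
$$
\|S(\operatorname{div}v)\|_*\lesssim\big(r\sqrt{\mathcal E_r}\,m_r\big)^{1/2}+\omega_rm_r+\sqrt{\lambda_r\varepsilon_r}.
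$$
Dividing by $\lambda_r=2^{-d}\lambda_{2r}$, we get
$$
y_r\le y_{2r}+C\big(\sqrt{\omega_r}\,y_r+\sqrt{t_ry_r}+t_r\big).
$$
For $M_0$ large, this implies $\sqrt{y_r}\le(1+C\sqrt{\omega_r})\sqrt{y_{2r}}+C\sqrt{t_r}$. Since $\sum_{r\ge a}\sqrt{\omega_r}\lesssim1$, iteration yields $\sqrt{y_r}\lesssim1+\sum_{r'\ge r}\sqrt{t_{r'}}$. Finally, $d\ge2$ gives
$$
t_{r'}\le\Big(\frac r{r'}\Big)^{1/2}\frac r{\lambda_r}\Big(\bar{\mathcal E}_r^{1/2}+\frac1N\Big),
$$
and summing over $r'$ proves the lemma. ∎

### 3.2 Analysis of close encounters

At distance $a$ the interaction is not a small perturbation. We need an explicit inequality for three bodies: the observed particle and one particle from each copy. On $\mathbb R^d\times\mathbb R^d$, with primes denoting evaluation at $x'$, let
$$
\mathrm d\nu_2=e^{-w_0-w_0'}\mathrm dx\,\mathrm dx',\qquad p=\frac{d-1}{|x|}+|f_0|,\qquad\mathcal D(\Phi)=\int\big(|\nabla\Phi|^2+|\nabla'\Phi|^2+|\nabla\Phi+\nabla'\Phi|^2\big)\mathrm d\nu_2 .
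$$

**Lemma 3.4.** *If $\Phi$ has bounded support and $\int pp'\Phi^2\,\mathrm d\nu_2<\infty$, then*
$$
\int\Big(\frac58f_0\cdot f_0'+\frac1{32}pp'\Big)\Phi^2\,\mathrm d\nu_2\le\mathcal D(\Phi).
$$

*Proof.* Let $q=\frac34pp'/(p+p')$, $\xi=qx/|x|$ and $\xi'=qx'/|x'|$. Let $\mathsf c$ be the cosine of the angle between $x$ and $x'$. The dual of the quadratic form defining $\mathcal D$ is $\frac23(|\xi|^2+|\xi'|^2-\xi\cdot\xi')$. Completing the square and integrating by parts therefore gives
$$
\mathcal D(\Phi)\ge\int\Big[(\partial_{|x|}+\partial_{|x'|}+p+p')q-\tfrac23(2-\mathsf c)q^2\Big]\Phi^2\,\mathrm d\nu_2 .
$$
The integrability hypothesis removes the boundary terms at $x=0$ and $x'=0$.

Put $\theta=|f_0|/p\in[0,1]$. Since $s\le2(d-1)$,
$$
\alpha:=-\frac{\partial_{|x|}p}{p^2}=\frac{(1-\theta)(1+s\theta)}{d-1}\le1+\theta-2\theta^2\le\frac98 .
$$
Using $(p+p')^2\ge4pp'$, the bracket minus $\frac58f_0\cdot f_0'$ is at least $pp'$ times
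$$
\frac34-\frac3{16}(\alpha+\alpha')-\frac3{32}(2-\mathsf c)-\frac58\mathsf c\,\theta\theta' .
$$
This expression is affine in $\mathsf c$. At $\mathsf c=-1$ it is at least $3/64$. At $\mathsf c=1$, the inequality $2\theta\theta'\le\theta^2+\theta'^2$ bounds it below by
$$
\tfrac1{16}\big(\tfrac32-\theta\big)^2+\tfrac1{16}\big(\tfrac32-\theta'\big)^2\ge\tfrac1{32}.\qquad∎
$$

**Proposition 3.5.** *For dyadic $\ell\in[2a,Ma]$, and with $C$ independent of $M$,*
$$
\|S(\chi_\ell f)\|_*\le1.3\sqrt{\mathcal E}+Cm_\ell/\ell+C_M\sqrt{h_N}.
$$

*Proof.* The functions $\vartheta_j=\eta(z_j/\ell)\prod_{i\ne j}(1-\chi_{2\ell}(z_i))$ are nonzero on disjoint sets, so $\sum_j\vartheta_j^2\le1$. Let $F_c=\sum_j\vartheta_j^2f_0(z_j)$. Then
$$
|S(\chi_\ell f_0)-F_c|\le\sum_{i\ne j}|f_0(z_j)|\mathbf 1_{B_{4\ell}}(z_j)\mathbf 1_{B_{4\ell}}(z_i).
$$
By (2.2) and (2.1), $\|S(\chi_\ell f)-F_c\|_2\le C_M(\lambda/a+1/N)\le C_M\sqrt{h_N}$.

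Write $\tilde\mu(z)=e^{w_0(z_1)}\mu(z)$, and define
$$
\Psi=n\,\phi\,\vartheta_1(z)\vartheta_1(z')\sqrt{\tilde\mu(z)\tilde\mu(z')},\qquad\Phi(z_1,z_1')^2=\int\Psi^2\prod_{j\ge2}\mathrm dz_j\,\mathrm dz_j' .
$$
By symmetry,
$$
\|F_c\|_*^2=\int f_0\cdot f_0'\,\Phi^2\,\mathrm d\nu_2,\qquad\Big\|\sum_j\vartheta_j^2\Big\|_*^2=\int\Phi^2\,\mathrm d\nu_2,
$$
and $\int pp'\Phi^2\,\mathrm d\nu_2\le\|S(\chi_\ell p)\|_2^2<\infty$. With $\mathcal X=\mathcal D(\Phi)^{1/2}$, Lemma 3.4 gives
$$
\|F_c\|_*\le\sqrt{8/5}\,\mathcal X,\qquad\Big\|\sum_j\vartheta_j^2\Big\|_*\lesssim\ell\mathcal X. \tag{3.1}
$$

We bound $\mathcal X$ as in the Hoffmann-Ostenhof inequality [HH77]. Derivatives of $\Psi^2$ in the integrated variables have zero integral, so $\Phi(\nabla+\nabla')\Phi=\int\Psi\nabla_0\Psi$. By the Cauchy–Schwarz inequality, $\mathcal X$ is at most the $L^2$ norm of $(\nabla_{z_1},\nabla_{z_1'},\nabla_0)\Psi$ with weight $e^{-w_0(z_1)-w_0(z_1')}$. The product rule produces four kinds of terms.

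1. Derivatives of $\phi$ contribute at most $\sqrt{\mathcal E}$, by symmetry and $\sum_j\vartheta_j^2\le1$.
2. Derivatives of $\eta(z_1/\ell)$ contribute at most $C\ell^{-1}\langle S(\tilde\zeta_\ell),\sum_j\vartheta_j^2\rangle_*^{1/2}$. By (3.1), this is at most $C(\mathcal Xm_\ell/\ell)^{1/2}$.
3. Derivatives of the product over $i\ge2$ are bounded by $C\ell^{-1}\sum_{i\ge2}\mathbf 1_{B_{4\ell}}(z_i)$. After using $\sum_j\vartheta_j(z')^2\le1$, only an expectation under $\mu$ remains. By (2.2), the contribution is at most $C_M\lambda/a$.
4. Up to signs and $O(1/N)$, the logarithmic derivatives of $\tilde\mu$ are $\sum_{i\ge2}f(z_1-z_i)$ and $\sum_{i\ge2}f(z_i)$. Again only $\mu$ is involved. We use the first bound in (2.2) for the first sum and the second bound for the second. By (2.6), the squared contribution is at most $C_M\lambda(\sqrt{h_N}/a+N^{-2})\le C_Mh_N$.

The same bounds hold for the primed factors. Hence $\mathcal X$ is finite and
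$$
\mathcal X\le\sqrt{\mathcal E}+C(\mathcal Xm_\ell/\ell)^{1/2}+C_M\sqrt{h_N}.
$$
Young's inequality gives $\mathcal X\le1.01\sqrt{\mathcal E}+Cm_\ell/\ell+C_M\sqrt{h_N}$. Since $1.01\sqrt{8/5}<1.3$, the claim follows from (3.1). ∎

We can now prove the main result of this section.

**Theorem 3.6.** *Under Assumption 1.1 there exist $C$ and $N_0$, depending only on $d$ and $W$, such that*
$$
H(P_{N,T}|Q_T)\le C\,T\,h_N\qquad\text{for all }N\ge N_0\text{ and }T>0 .
$$

*Proof.* Let $M$ be large, with $\sqrt M\ge2M_0$. Since $\sum_r\bar{\mathcal E}_r\le6\mathcal E$, some dyadic $\ell\in[\sqrt Ma,Ma]$ satisfies $\bar{\mathcal E}_\ell\lesssim\mathcal E/\log M$. By Lemma 3.3 and (2.1),
$$
m_\ell/\ell\le C\sqrt{\mathcal E/\log M}+C_M\sqrt{h_N}.
$$
We use (2.9) with this $\ell$. The second term is controlled by Proposition 3.5. The third has seminorm $O(m_\ell/\ell)$, because $|\nabla\chi_\ell|\lesssim\tilde\zeta_\ell/\ell$.

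For the first term, write $g=\sum_{r\ge\ell/2}\zeta_{2r}g$. Each $\zeta_{2r}g\,\mathbf e_i$ is $C\omega_r/r$ times a field of scale $r$. Put $\rho_r=\omega_r^2m_r/r$. Lemma 3.2, with the smaller scale in the first argument, and Schur's test give
$$
\|A\|_*^2\lesssim\sum_{\ell/2\le r\le r'}\Big(\frac r{r'}\Big)^{1/2}\sqrt{\mathcal E_r\rho_r\rho_{r'}}\lesssim\sqrt{\mathcal E}\,\Big(\sum_{r\ge\ell/2}\rho_r^2\Big)^{1/2}.
$$
By Lemma 3.3, $\rho_r\lesssim b_r+\omega_r^2(N^{-1}+\sqrt{\mathcal E})$. Hence $\|A\|_*^2\lesssim\sqrt{\mathcal Eh_N}+M^{-s}\mathcal E$.

Fixing $M$ large enough, we obtain $\|F\|_*\le1.4\sqrt{\mathcal E}+C\sqrt{h_N}$. Since $1.4^2<2$, Lemma 3.1 gives the result. ∎

## 4 A method of moments for the increments

The statistics that attain the bound of Theorem 3.6 are quadratic in the increments of $Y$. Let $(\psi)$ be an orthonormal family of step functions in $L^2(0,T)$, and write
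$$
y_\psi=\int_0^T\psi\,\mathrm dY,\qquad G_\psi=\int_0^T\psi(t)\,G(Z_t)\,\mathrm dt .
$$
The following identity is a form of the forward–backward martingale decomposition [LZ88].

**Lemma 4.1.** *Let $c_\psi\ge0$ be square-summable weights, and put*
$$
\mathcal V=\sum_\psi c_\psi(2d-|y_\psi|^2),\qquad\Sigma=\sum_\psi c_\psi|F_\psi|^2 .
$$
*Then $\mathbb E(\mathcal V-\Sigma)^2\le8d\|c\|^2$, whereas $\mathbb E\mathcal V^2=8d\|c\|^2$ under $Q_T$. Moreover,*
$$
H(P_{N,T}|Q_T)\ge\frac{(\mathbb E\Sigma)^2}{16d\|c\|^2}. \tag{4.1}
$$

*Proof.* The vectors $\xi_\psi=(y_\psi-F_\psi)/\sqrt2$ are independent standard Gaussians. By reversibility, so are the vectors $\bar\xi_\psi=(y_\psi+F_\psi)/\sqrt2$. The parallelogram identity gives
$$
2d-|y_\psi|^2=|F_\psi|^2+(d-|\xi_\psi|^2)+(d-|\bar\xi_\psi|^2),
$$
which proves the first claim. Under $Q_T$ the $y_\psi$ are independent with law $\mathcal N(0,2I_d)$, which proves the second.

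By this independence, the relative entropy is at least the sum of the relative entropies of the individual $y_\psi$. Let $\rho=\mathbb E|y_\psi|^2/(2d)=1-\mathbb E|F_\psi|^2/(2d)$. The term indexed by $\psi$ is at least
$$
\frac d2(\rho-1-\log\rho)\ge\frac{(\mathbb E|F_\psi|^2)^2}{16d}.
$$
The Cauchy–Schwarz inequality gives (4.1). ∎

The process $Z$ is Markov and reversible. Its Dirichlet form is $\mathbb E\Gamma(G)$, where $\Gamma(G)=\sum_j|\nabla_jG|^2+|\sum_j\nabla_jG|^2$. We use two consequences of the spectral theorem. The first is
$$
\mathbb E|G(Z_t)-G(Z_0)|^2\le2t\,\mathbb E\Gamma(G). \tag{4.2}
$$
For the second, suppose that $|\mathbb E[G\Theta]|^2\le\varkappa\,\mathbb E\Gamma(\Theta)$ for all smooth $\Theta$. Then the autocovariance of $G$ is nonnegative and its integral over $(0,\infty)$ is at most $\varkappa$ [KV86]. For every deterministic weight $|\theta|\le1$, it follows that
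$$
\mathbb E\Big|\frac1T\int_0^T\theta(t)G(Z_t)\,\mathrm dt\Big|^2\le\frac{2\varkappa}T. \tag{4.3}
$$
Below, $T=T_N$ and all limits are taken as $N\to\infty$.

### 4.1 Weakly singular kernels

Let $s\le(d-1)/2$. Take $K$ to be a large constant if the inequality is strict, and $K=N^{1/(4d)}$ otherwise. In both cases
$$
\Lambda:=\sum_{0<|k|\le K}|k|^{-s}\hat u(k)\asymp\log K\asymp N^2h_N .
$$
For integer $T$ we use the Haar basis. Level $0$ consists of the indicators of the unit intervals, and level $j\ge1$ of the wavelets on intervals of length $2^{1-j}$. Level $j$ receives the weight $c_j=\min(2^{-j/2},K^{1/2}2^{-3j/4})$, so that $\|c\|^2\asymp T\Lambda$.

**Proposition 4.2.** *If $s\le(d-1)/2$, $T\in\mathbb N$ and $Th_N\to\infty$, then $\limsup\mathbb P(\Sigma<\epsilon T\Lambda/N)\lesssim\epsilon$ for every $\epsilon>0$.*

*Proof.* Let $\xi$ be the gradient field with $-\operatorname{div}\xi=\sum_{0<|k|\le K}|k|^{-s}e^{2\pi ik\cdot x}$, and let $G=S(\xi)$. Then $\|\xi\|_{C^1}\lesssim N^{1/4}$, and (2.5) gives $\|G\|_{L^4(\mu_m)}\lesssim N^{3/4}$. We claim that
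$$
\frac1T\int_0^T(F\cdot G)(Z_t)\,\mathrm dt-\Lambda\to0\quad\text{in }L^1. \tag{4.4}
$$

Use (2.9) with $M=4$. Its two middle terms add up to $S(\varphi)$ with $[\varphi]_1\lesssim\lambda/a$. By (2.2) and (2.1),
$$
\mathbb E|(F-A)\cdot G|\lesssim N^{3/4}\sqrt{h_N}\to0 .
$$
Since $2s<d$, we have $N\int g^2\lesssim1/N$, and hence $\|S(g^2)\|_2\lesssim N^{-1/2}$. By (2.7), the function $A\cdot G+S(g\operatorname{div}\xi)$ satisfies the hypothesis of (4.3) with
$$
\varkappa=\mathbb E[|G|^2S(g^2)]\lesssim N=o(T).
$$
Finally, (2.10) gives $\|Ng-u\|_{L^1}\lesssim1/N$. Together with (2.5), this shows that $-S(g\operatorname{div}\xi)$ differs from $-\int u\operatorname{div}\xi=\Lambda$ by $O(N^{-1/4})$ in $L^2$. The claim (4.4) follows.

Next, split $\xi$ at frequency $2^{j/2}$. Apply Lemma 2.2 to the high frequencies, and (4.2) with Lemma 2.2 to the low ones. This gives
$$
\sum_{\psi\text{ of level }j}\mathbb E|G_\psi|^2\lesssim TN\sum_{0<|k|\le K}|k|^{-2s-2}\min(1,2^{-j}|k|^2).
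$$
For $|k|\le K$ we have $\sum_jc_j^{-1}\min(1,2^{-j}|k|^2)\lesssim|k|$. Therefore $\mathbb E\sum_\psi c_\psi^{-1}|G_\psi|^2\lesssim TN\Lambda$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$
\Big(\int_0^TF\cdot G\,\mathrm dt\Big)^2\le\Sigma\sum_\psi c_\psi^{-1}|G_\psi|^2 .
$$
The proposition follows from (4.4) and Markov's inequality. ∎

### 4.2 Strongly singular kernels

Now let $s>(d-1)/2$, so that $h_N\asymp\lambda^2/a^2$. The information comes from close encounters, for which we first prove a law of large numbers.

**Lemma 4.3.** *Let $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be radial, and put $I=\int\varphi\,e^{-|x|^{-s}}\mathrm dx$. If $s>(d-1)/2$ and $Th_N\to\infty$, then, uniformly over deterministic $|\theta|\le1$,*
$$
\frac1T\int_0^T\theta(t)\Big(\lambda^{-1}S(\varphi(\cdot/a))(Z_t)-I\Big)\mathrm dt\to0\quad\text{in }L^1 .
$$

*Proof.* Constants may depend on $\varphi$. Choose a dyadic $r\asymp N^{-1/d}\log N$, and a number $c$ such that $\varphi_1=\varphi(\cdot/a)-c\zeta_r$ satisfies $\int\varphi_1e^{-w_0}=0$. By (2.5), $cS(\zeta_r)/\lambda\to I$ in $L^2$. It remains to treat $S(\varphi_1)$.

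Let $v$ be the radial solution of $\operatorname{div}(ve^{-w_0})=\varphi_1e^{-w_0}$ that vanishes near the origin. It is supported in $B_{2r}$ and satisfies $|v|\lesssim a^d(a+|x|)^{1-d}$. We have
$$
S(\varphi_1)=-\delta(v)+S(v\cdot(f-f_0))+U(v).
$$
The first term satisfies (4.3) with $\varkappa\lesssim\lambda a^2\log N$, and $\varkappa/(T\lambda^2)\lesssim\lambda\log N/(Th_N)\to0$. The second term is $O(\lambda r/N)$ in $L^1$.

For the third term, $\mu_n\lesssim\pi_n$ gives $\mathbb E|U(v)|\lesssim\lambda r\|S(f)\|_{L^1(\mu_{n-1})}$. Split $f$ at radius $\rho=N^{-1/d}$, and use (2.2) inside and (2.5) outside. This yields
$$
\rho\,\|S(f)\|_{L^1(\mu_{n-1})}\lesssim\rho\sum_{a\le r'\le\rho}(r')^{d-1-s}+\omega_\rho\lesssim\big(\rho^{d-s}+(a/\rho)^{d-1}\big)\log N .
$$
The right side decays like a power of $N$, so $\mathbb E|U(v)|=o(\lambda)$. ∎

Let $\tau_j=2^{-j}T$. Let $\Pi_j$ be the projection in $L^2(0,T)$ onto the functions that are constant on consecutive intervals of length $\tau_j$. With the Frobenius norm for matrices, define
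$$
\kappa_0(s)=\int_{\mathbb R^d}\big|\nabla|x|^{-s}\big|^2e^{-|x|^{-s}}\mathrm dx,\qquad\kappa_1(s)=\frac13\int_{\mathbb R^d}\big|\nabla^2|x|^{-s}\big|^2e^{-|x|^{-s}}\mathrm dx .
$$
Both functions are positive and continuous for $s>(d-2)/2$.

**Proposition 4.4.** *If $s>(d-1)/2$, then $\mathbb E\Gamma(F)\lesssim\lambda a^{-4}$. If moreover $Th_N\to\infty$ and $\tau=\tau_{j}$, with $j=j_N$, satisfies $\tau/a^2\to0$, then in probability*
$$
\frac{\|\Pi_jF(Z)\|_{L^2(0,T)}^2}{T\lambda a^{-2}}\to\kappa_0(s),\qquad\frac{\|(\Pi_{j+1}-\Pi_j)F(Z)\|_{L^2(0,T)}^2}{T\tau\lambda a^{-4}}\to\kappa_1(s).
$$

*Proof.* Let $\varphi=\big(\eta(x/(Ma))-\eta(2Mx/a)\big)f_0$ and $F^\circ=S(\varphi)$. By (2.5) and scaling, $\mathbb E\Gamma(F)\lesssim\lambda a^{-4}$ and
$$
\|F-F^\circ\|_2^2\le\epsilon\lambda a^{-2},\qquad\mathbb E\Gamma(F-F^\circ)\le\epsilon\lambda a^{-4},
$$
where $\epsilon\to0$ as $N\to\infty$ and then $M\to\infty$. Here the centring terms of $\nabla f$ and $\nabla(f-\varphi)$ are boundary integrals over $|x|=a$, of sizes $O(\lambda a^{-2})$ and $O(a^{d-1})$. By (4.2),
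$$
\mathbb E\|(1-\Pi_j)G(Z)\|^2_{L^2(0,T)}\le T\tau\,\mathbb E\Gamma(G). \tag{4.5}
$$
It therefore suffices to prove both limits for $F^\circ$, with $M$ fixed and the correspondingly truncated constants. Constants may now depend on $M$.

By (2.2), we have in $L^1$
$$
|F^\circ|^2=S(|\varphi|^2)+O(\lambda^2a^{-2}),\qquad\Gamma(F^\circ)=2S(|\nabla\varphi|^2)+O(\lambda^2a^{-4}). \tag{4.6}
$$
The first limit follows from (4.5), (4.6) and Lemma 4.3.

For the second limit, let $\psi$ run over the Haar wavelets on intervals of length $\tau$, and put $\bar\psi(t)=\int_0^t\psi$. Then $\bar\psi^2\le\tau/4$ and $\int\bar\psi^2=\tau^2/12$. If $L$ is the generator of $Z$, Itô's formula gives
$$
-F^\circ_\psi=\int\bar\psi\,LF^\circ\,\mathrm dt+\mathcal M_\psi,
$$
where $\mathcal M_\psi$ is a stochastic integral with total quadratic variation $\langle\mathcal M_\psi\rangle=2\int\bar\psi^2\,\Gamma(F^\circ)\,\mathrm dt$.

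The drift satisfies
$$
|LF^\circ|\lesssim a^{-2}\sum_{k:\,z_k\in\operatorname{supp}\varphi}\Xi_k,\qquad\Xi_k=\frac1a+\Big|\sum_{i\ne k}f(z_k-z_i)\Big|+\Big|\sum_{i\ne k}f(z_i)\Big| .
$$
Bound the square of the sum by $\sum_{k,l}\Xi_k^2$, taken over $z_k,z_l\in\operatorname{supp}\varphi$, and separate the term $i=l$ in $\Xi_k$. Then (2.2) and (2.6) give $\|LF^\circ\|_2^2\lesssim\lambda a^{-6}$. The squared drift terms thus have total expectation $O(T\tau^2\lambda a^{-6})=o(T\tau\lambda a^{-4})$.

The variables $|\mathcal M_\psi|^2-\langle\mathcal M_\psi\rangle$ are martingale differences. By the Burkholder–Davis–Gundy inequality and (2.3), each has variance $O(\tau^4\lambda a^{-8})$. After division by $T\tau\lambda a^{-4}$, their sum has variance
$$
O\Big(\frac{\tau}{T\lambda}\Big)=O\Big(\frac{\lambda}{Th_N}\Big)\to0 .
$$
Finally, (4.6) and Lemma 4.3 with $\theta=4\tau^{-1}\sum_\psi\bar\psi^2$, whose mean is $1/3$, identify the limit of $\sum_\psi\langle\mathcal M_\psi\rangle/(T\tau\lambda a^{-4})$ as the truncated $\kappa_1$. ∎

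The observable counterpart of $\|\Pi_jF\|^2$ is
$$
\mathcal V_j=\sum_{k=1}^{2^j}\Big(2d-\frac{|Y_{k\tau_j}-Y_{(k-1)\tau_j}|^2}{\tau_j}\Big),
$$
where the increments are those of the path lifted to $\mathbb R^d$. Lemma 4.1 gives, in $L^2$,
$$
\mathcal V_j=\|\Pi_jF\|^2+O(2^{j/2}),\qquad\mathcal V_{j+1}-\mathcal V_j=\|(\Pi_{j+1}-\Pi_j)F\|^2+O(2^{j/2}). \tag{4.7}
$$
Relative to the normalizations in Proposition 4.4, these two errors have orders
$$
\big(Th_N\,\tau_j/a^2\big)^{-1/2}\qquad\text{and}\qquad\big(Th_N(\tau_j/a^2)^3\big)^{-1/2}. \tag{4.8}
$$

### 4.3 Convergence analysis for the tests and the estimators

Combining the previous results, we obtain the sharp observation time.

**Theorem 4.5.** *Under Assumption 1.1, with $h_N$ defined in (1.2), the following statements hold.*

*(i) There exist $c,C,N_0>0$, depending only on $d$ and $W$, such that for all $N\ge N_0$ and $T\ge1$*
$$
c\,Th_N\le H(P_{N,T}|Q_T)\le C\,Th_N .
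$$

*(ii) For any sequence $T=T_N>0$,*
$$
\|P_{N,T}-Q_T\|_{\rm TV}\to\begin{cases}0&\text{if }Th_N\to0,\\1&\text{if }Th_N\to\infty.\end{cases}
$$

*(iii) We have $\|P_{N,T}-Q_T\|_{\rm TV}\to0$ for every fixed $T$ if and only if $s<d-1$.*

*Proof.* The upper bound in (i) is Theorem 3.6, and Pinsker's inequality gives the first case of (ii).

Suppose that $s\le(d-1)/2$. We may replace $T$ by its integer part. If $Th_N\to\infty$, Lemma 4.1 and Proposition 4.2 show that $\mathcal V/\|c\|$ diverges in probability under $P_{N,T}$. It is bounded in $L^2$ under $Q_T$, which proves (ii). Taking $T=N^3$ in Proposition 4.2 gives $\mathbb E\Sigma\gtrsim T\Lambda/N$. By stationarity, $\mathbb E\Sigma/T$ is the same for all integers $T$, and (4.1) proves (i).

Suppose that $s>(d-1)/2$ and $Th_N\to\infty$. Choose $\tau_j\asymp a^2(Th_N)^{-1/2}$. By Proposition 4.4, (4.7) and (4.8), the statistic $2^{-j/2}\mathcal V_j$ diverges under $P_{N,T}$ and stays bounded under $Q_T$. This proves (ii). Proposition 4.4 also implies $\|F\|_2^2\gtrsim\lambda a^{-2}$. Given any $T\ge1$, choose $\tau_j\asymp\epsilon a^2$ with $\epsilon$ small and fixed. Then (4.5) gives $\mathbb E\|\Pi_jF\|^2\gtrsim T\lambda a^{-2}$, and (4.1) proves (i).

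Statement (iii) follows from (ii) if $s\ne d-1$. If $s=d-1$, then $h_N=1$. Convergence for every fixed $T$ would give convergence along some sequence $T_N\to\infty$, contradicting (ii). ∎

We finally turn to estimation. Given a level $j$, set
$$
\hat c_0=\frac{\mathcal V_j}T,\qquad\hat\rho=\Big(\frac{\tau_j\mathcal V_j}{\mathcal V_{j+1}-\mathcal V_j}\Big)^{1/2},
$$
$$
\hat s=d-2+\frac{\log\hat c_0}{\log(1/\hat\rho)},\qquad\hat a=\hat\rho\Big(\frac{\kappa_1(\hat s)}{\kappa_0(\hat s)}\Big)^{1/2},\qquad\widehat N=\frac{\hat c_0\,\hat a^{2-d}}{\kappa_0(\hat s)} .
$$
A choice of level that uses only the data is
$$
\hat\jmath=\max\{j\ge1:\ \mathcal V_{j+1}-\mathcal V_j\ge j2^{j/2}\}.
$$
Any of these quantities is set to $1$ when it is undefined.

**Theorem 4.6.** *Let Assumption 1.1 hold with $s>(d-1)/2$. Suppose that either*

*(a) $j=j_N$ is deterministic and $(Th_N)^{-1/3}\ll\tau_j/a^2\ll1$, which can be arranged whenever $Th_N\to\infty$, or*

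*(b) $j=\hat\jmath$ and $Th_N/\log^2N\to\infty$.*

*Then, in probability,*
$$
\hat s\to s,\qquad\hat a/a\to1,\qquad\widehat N/N\to1 .
$$
*If $s$ is known, then also $\widehat N\hat a^s\to\beta$. Conversely, if $Th_N\to0$, no estimator of $\beta$ is consistent under both $W$ and $2W$, and no estimator of the system size has vanishing relative error under both $N$ and $2N$.*

*Proof.* In case (a), Proposition 4.4, (4.7) and (4.8) give, in probability,
$$
\hat c_0\sim\kappa_0(s)Na^{d-2}=\kappa_0(s)\beta a^{d-2-s},\qquad\hat\rho\sim a\sqrt{\kappa_0(s)/\kappa_1(s)} .
$$
Hence $\hat s\to s$. The other limits follow from the continuity of $\kappa_0$ and $\kappa_1$.

In case (b), let $\sigma_j=\kappa_1(s)T\tau_j\lambda a^{-4}$. The ratio
$$
\frac{\sigma_j}{j2^{j/2}}\asymp\frac1j\,(Th_N)^{1/2}\Big(\frac{\tau_j}{a^2}\Big)^{3/2}
$$
is divided by a factor between $2$ and $6$ when $j$ increases by one. Let $j_*$ be the last index at which it is at least $2$. If $\tau_j\asymp\epsilon a^2$ with $\epsilon$ fixed, then $2^j\asymp Th_N/\lambda^2$. In that case $j\to\infty$, $j=o(\sqrt{Th_N})$, and the ratio diverges. It follows that $j_*\to\infty$ and $\tau_{j_*}/a^2\to0$.

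By Chebyshev's inequality, with probability $1-O(1/j_*)$ the second error in (4.7) is smaller than $j2^{j/2}/2$ for all $j\ge j_*$. By (4.5), the main term has expectation $O(\sigma_j)$. Markov's inequality shows that, with probability $1-O(2^{-m})$, it too is smaller than $j2^{j/2}/2$ for all $j>j_*+m$. At $j_*$ it is asymptotic to $\sigma_{j_*}$. Therefore
$$
\mathbb P(j_*\le\hat\jmath\le j_*+m)\ge1-O(2^{-m})-o(1).
$$
Each of the sequences $j_*,\dots,j_*+m$ satisfies (a), because $Th_N(\tau_{j_*}/a^2)^3\asymp j_*^2$. Letting $m\to\infty$ proves the claim.

For the converse, Theorem 4.5(ii) shows that the laws associated with $(W,N)$, $(2W,N)$ and $(W,2N)$ are all at total variation distance $o(1)$ from $Q_T$. ∎

**Remark 4.7.** If $d-1<s<d$, condition (b) holds for every fixed $T>0$, and even for $T=N^{-\epsilon}$ with $\epsilon<2-2(d-1)/s$. An arbitrarily short piece of one trajectory then reveals the exponent, the interaction radius and the number of particles. The invariant measure of the observed particle and its McKean limit depend on none of them.

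## 5 Conclusion

We have found the observation time at which one particle of a homogeneous Riesz gas in equilibrium can be distinguished from its mean-field limit. The answer changes at two exponents. At $s=(d-1)/2$, which includes the three-dimensional Coulomb gas, close encounters begin to carry more information than collective fluctuations. At $s=d-1$, the threshold drops to times of order one, and the McKean approximation of the trajectory fails in total variation.

The results concern stationary systems on the torus without confinement. They require noiseless observations at high frequency, with a sampling step below $a^2$ for the estimators of Theorem 4.6. These estimators recover the singular part of the potential but not its smooth remainder, and we have not tested them numerically. Confining potentials, non-stationary initial data, logarithmic kernels and the exact constant in Theorem 4.5(i) are not treated here.
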